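# Inapproximability of Approximate Decision Reducts for Normalized Decision Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ślęzak proved that finding a smallest ε-approximate φ-decision reduct is NP-hard for every normalized decision function φ. We show that for every such φ and every ε ∈ (0,1) the problem resists all subpolynomial approximation factors. Unless FPT = W[1], no efficient algorithm achieves a ratio $N^{o(1)}$ on tables of size $N$, for any computable rate of decay of the exponent. Under the Exponential Time Hypothesis, time $O(N^a)$ does not suffice for ratio $N^{c/a^2}$. Both bounds hold for consistent tables, where exact reducts have a logarithmic approximation. Assuming only P ≠ NP, we exclude the ratio $2^{(\log N)^{1-\delta}}$ for the majority function, and the ratio $N^{1-\delta}$ for every function whose measure violates convexity on some data.

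## 1. Introduction

A classifier built from a decision table is easier to read and to apply when it uses few attributes. Rough set theory ([17]) expresses this by the notion of a reduct, an irreducible set of attributes that retains the information about the decision. Smallest exact reducts are NP-hard to find ([19]). However, they are solutions of a covering problem, so the greedy method approximates them within a logarithmic factor.

In practice one accepts a small loss of information. Ślęzak ([20]) described a classification strategy by a normalized decision function φ, and asked for a smallest set of attributes retaining a fraction 1−ε of the expected accuracy of that strategy. His main result, Theorem 6.1 of [20], says that this task is NP-hard for every φ and every ε ∈ [0,1). NP-hardness is also known for entropy and Bayes error criteria ([16], [21]). For partial reducts, which discern a prescribed fraction of pairs of objects, there are logarithmic upper and lower bounds on the approximation ratio ([14]). We know of no earlier superlogarithmic lower bound for the problem of [20].

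We show that every positive ε destroys the logarithmic guarantee, and indeed every subpolynomial guarantee, whatever φ is. For comparison, Manurangsi's theorem on dense subgraphs ([12]), if combined with the tables constructed below, would exclude the ratio $N^{1/(\log\log N)^{O(1)}}$ under the Exponential Time Hypothesis (ETH). Our main theorem excludes larger ratios under the weaker assumption FPT ≠ W[1].

We create the gap by hashing. This idea comes from Marx ([13]) and from work on parameterized label cover ([9], [10]). It yields $N^{o(1)}$ hardness of minimum satisfying assignments for monotone formulas of depth four ([7]). Those formulas contain, for every hash function, a disjunction over its possible values. The axioms for φ give no evident way to express such a disjunction, because the measure adds up contributions of indiscernibility classes. We therefore prove that the gap survives when these disjunctions are replaced by one global count. A second counting argument gives a bound under the assumption that NP has no quasi-polynomial algorithms.

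Section 2 recalls the basic notions. Section 3 shows how to adjust a table to a prescribed ε. Section 4 states the main theorem. Section 5 gives stronger NP-hardness bounds for particular functions, and Section 6 lists what remains open. The main theorem is proved in two appendices.

## 2. NDF-based Measures and Approximate Reducts

A decision table $\mathbf A=(U,A,d)$ consists of a finite set of objects $U$, a set $A$ of functions on $U$ called conditional attributes, and a decision $d$ with values in $V_d=\{1,\dots,|V_d|\}$. For $B\subseteq A$, let $U/B$ be the partition of $U$ by the values of the attributes in $B$. The table is *consistent* iff $d$ is constant on every class of $U/A$. Its *size* is $N=|U|+|A|$. We write $\log$ for the binary logarithm.

**Definition 2.1.** ([20]) The family $NDF$ of *normalized decision functions* consists of the maps φ from finite probability vectors to finite probability vectors such that
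$$s[i]=0\Rightarrow\phi(s)[i]=0,\qquad s[i]\le s[j]\Rightarrow\phi(s)[i]\le\phi(s)[j].$$
Vectors differing by trailing zeros are identified. The *majority function* $m$ assigns to $s$ the uniform distribution on its largest coordinates.

For a non-empty $C\subseteq U$ with distribution $s$ of decision values, define the *score*
$$\sigma_\phi(C)=|C|\sum_i s[i]\,\phi(s)[i].$$
The average normalized φ-decision measure of [20] is then
$$E_\phi(B)=\frac1{|U|}\sum_{C\in U/B}\sigma_\phi(C).$$

**Lemma 2.1.** *Let $\phi\in NDF$.*

1. *If exactly $j$ decision values occur in $C$, all equally often, then $\sigma_\phi(C)=|C|/j$.*
2. *We have $\sigma_\phi(C)\le\sigma_m(C)$, and $\sigma_m(C)$ is the largest number of objects in $C$ sharing a decision value. Refining a partition cannot decrease the sum of its $m$-scores.*

**Proof:**
In the first case the axioms force $\phi(s)=s$. For the second, an average of the coordinates of $s$ is at most their maximum, with equality for $m$. A maximum of sums is at most the sum of the maxima. □

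**Definition 2.2.** ([20]) Let $\phi\in NDF$ and $\varepsilon\in[0,1)$. A set $B\subseteq A$ *ε-approximately φ-defines* $d$ iff
$$E_\phi(B)\ge(1-\varepsilon)E_\phi(A).$$
For brevity we call such a set *sufficient*. The *Minimal ε-Approximate φ-Decision Reduct Problem* asks for a sufficient set of the least cardinality, which we denote by $opt$.

An algorithm *achieves ratio* ρ iff, on all large enough tables, it returns a sufficient set with at most $\rho\cdot opt$ elements. The output need not be irreducible, which only strengthens the lower bounds. Throughout, φ and ε are fixed and constants may depend on them. Neither is assumed to be computable.

## 3. Calibration of Decision Tables

Our reductions first encode a problem by a threshold on the score. They then move this threshold to the level determined by ε. The second step is common to all of them.

**Definition 3.1.** A *block table* is a decision table $(U_0,X,d)$, with $X\ne\emptyset$, together with a partition of $U_0$ into blocks. For $Y\subseteq X$, split each block by the values of the attributes in $Y$, and let $F_\phi(Y)$ be the sum of the φ-scores of the resulting classes. A number $\theta\in[0,|U_0|]$ is a *threshold* iff

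1. $F_m(\emptyset)\le\theta-1$, and
2. every $Y\subseteq X$ satisfies either $F_\phi(Y)\ge\theta$ or $F_\phi(Y)\le\theta-1$.

Sets with $F_\phi(Y)\ge\theta$ are called *good*. By Lemma 2.1 they are non-empty.

Put $q=\lfloor(1-\varepsilon)^{-1}\rfloor+1$. For integers $W\ge1$ and $P,Q\ge0$, we build the table $\mathbf A(W,P,Q)$ as follows.

1. Replace each object of $U_0$ by $W$ copies in the same block.
2. Add a block of $P$ objects with decision 1.
3. Add $Q$ *mixed* blocks, each with $q$ objects having decisions $1,\dots,q$.
4. Let the attributes of $X$ equal 0 on the added objects. For each object of a mixed block, add its indicator function as a new attribute.
5. Replace each value $a(u)$ of each conditional attribute by the pair (block of $u$, $a(u)$).

Blocks with $q$ different decisions, and attributes that identify the block, already appear in Appendix 2 of [20].

**Lemma 3.1.** *There is a constant $c_\varepsilon$ with the following property. Let θ be a threshold of a block table, and if $\varepsilon=0$, assume $\theta\ge F_\phi(X)$. Then for every $W$ there are $P,Q\le c_\varepsilon W|U_0|$ such that in $\mathbf A(W,P,Q)$:*

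1. *every good set is sufficient;*
2. *if $B$ is sufficient and $|B|<W$, then $B\cap X$ is good.*

**Proof:**
A non-empty $B$ separates all blocks. A mixed block with $j$ of its indicators in $B$ has total score $\min(j+1,q)$. Hence
$$|U|E_\phi(B)=WF_\phi(B\cap X)+P+Q+\beta(B),\tag{1}$$
where $0\le\beta(B)\le|B|$ and $\beta(A)=(q-1)Q$. Put $\kappa=(1-\varepsilon)q-1$, so that $0<\kappa\le1$. A non-empty $B$ is sufficient iff
$$WF_\phi(B\cap X)+\beta(B)\ \ge\ \Theta(P,Q):=(1-\varepsilon)WF_\phi(X)-\varepsilon P+\kappa Q.\tag{2}$$

Both $\Theta(0,0)$ and $W\theta$ lie in $[0,W|U_0|]$. If $\Theta(0,0)>W\theta$, then $\varepsilon>0$, and we take $Q=0$ and the least $P$ with $\Theta\le W\theta$. Otherwise we take $P=0$ and the greatest $Q$ with $\Theta\le W\theta$. In both cases $P,Q=O(W|U_0|)$ and
$$W\theta-1<\Theta(P,Q)\le W\theta.$$

Good sets therefore satisfy (2). If $B\cap X$ is not good and $0<|B|<W$, the left side of (2) is at most $W(\theta-1)+W-1<\Theta$. Finally, Lemma 2.1 gives
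$$|U|E_\phi(\emptyset)-P-Q\le WF_m(\emptyset)\le W(\theta-1)<\Theta,$$
so the empty set is not sufficient. □

We call a table with the two properties above *calibrated*. There is no need to compute the right $P$ and $Q$, since all candidates can be tried.

**Corollary 3.1.** *Under the assumptions of Lemma 3.1, there is $N^*=O(W|U_0|+|X|)$ such that there are at most $(N^*)^2$ candidate tables, each of size $W\le N\le N^*$. Suppose that a good set with $k$ elements exists, and that an algorithm has ratio at most ρ on a calibrated candidate, where $k\rho<W$. Run it on all candidates. Then, for some output $B$, the set $B\cap X$ is good and has at most $k\rho$ elements.*

**Proof:**
The size bounds follow from the construction. The calibrated table has $opt\le k$, so its output satisfies $|B|\le k\rho<W$. Apply part 2 of Lemma 3.1. □

In every application, goodness will be a combinatorial property checkable in polynomial time without evaluating φ. Thus we can select the smallest good set among the outputs.

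## 4. Inapproximability for All Normalized Decision Functions

The following theorem is our main result.

**Theorem 4.1.** *Let $\phi\in NDF$ and $\varepsilon\in(0,1)$. The following statements hold for the Minimal ε-Approximate φ-Decision Reduct Problem, even on consistent tables with at most $q=\lfloor(1-\varepsilon)^{-1}\rfloor+1$ decision values.*

1. *Let $f$ be computable, and let $g\ge1$ be computable, non-decreasing and unbounded. Unless FPT = W[1], no algorithm achieves ratio $f(opt)\,N^{1/g(N)}$ in time $f(opt)\,N^{O(1)}$.*
2. *Under ETH there is $c>0$ such that, for every $a\ge1$, no algorithm achieves ratio $N^{c/a^2}$ in time $O(N^a)$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, no polynomial-time algorithm achieves ratio $2^{(\log N)^{1-\delta}}$, for any $\delta\in(0,1)$.*
4. *There is $c>0$ such that, unless P = NP, no polynomial-time algorithm achieves ratio $c\log N$. This part also holds for $\varepsilon=0$.*

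**Proof:**
Given in the appendices. □

Part 4 is a direct transfer of set cover hardness. We include it because it covers the whole range of Theorem 6.1 of [20] under the same assumption.

**Remark 4.1.** The number $q$ cannot be lowered. If $|V_d|<q$, then Proposition 5.4 of [20] gives $E_\phi(\emptyset)\ge1/|V_d|\ge1-\varepsilon$, so $opt=0$. Moreover, parts 2 and 3, and part 1 with constant $f$, remain true when all conditional attributes are two-valued. This is shown at the end of Appendix 2.

The assumption $\varepsilon>0$ in parts 1–3 is necessary, by the following standard fact.

**Proposition 4.1.** *For $\varepsilon=0$ and any $\phi\in NDF$, ratio $1+2\ln|U|$ is achievable in polynomial time on consistent tables.*

**Proof:**
By Lemma 2.1, $E_\phi(A)=1$, and $E_\phi(B)=1$ iff $B$ discerns all pairs of objects with different decisions. Apply the greedy covering algorithm ([11]) to these pairs, of which there are fewer than $|U|^2$. □

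## 5. Non-convex and Majority Decision Functions

For many functions, large ratios can be excluded assuming only P ≠ NP. In this section tables may be inconsistent and ε may be zero.

**Definition 5.1.** A function $\phi\in NDF$ is *subadditive* iff $\sigma_\phi(C\cup C')\le\sigma_\phi(C)+\sigma_\phi(C')$ for all disjoint non-empty sets $C,C'$ of objects in every table.

This is the inequality of the average convexity assumption of [20], restricted to rational arguments.

**Example 5.1.** The function $m_{\ge0.7}$ of [20] follows the majority when its frequency is at least 0.7, and is otherwise uniform on the occurring values. Decision counts $(2,1)$ and $(1,0)$ have scores $3/2$ and $1$, while their union has score 3. For $\phi(s)[i]=s[i]^2/\sum_l s[l]^2$, counts $(3,1)$ and $(1,0)$ have scores $14/5$ and $1$, while their union has score $65/17>19/5$. Neither function is subadditive.

**Theorem 5.1.** *Suppose that $\phi\in NDF$ is not subadditive. Let $\varepsilon\in[0,1)$ and $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm achieves ratio $N^{1-\delta}$.*

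The exponent is optimal, since $A$ itself is within a factor $N$ of any positive optimum.

**Proof:**
Fix $C,C'$ violating subadditivity. By replicating objects we may assume
$$\Delta:=\sigma_\phi(C\cup C')-\sigma_\phi(C)-\sigma_\phi(C')\ge1.$$
Put $\nu=|C\cup C'|$, so that $\Delta\le\nu$. Take an instance of size $n$ of the NP-complete Hitting Set Problem. It asks whether at most $k\le|X|$ elements of $X$ meet all of the non-empty sets $X_1,\dots,X_M\subseteq X$, where $M\ge1$.

For each $x\in X$, create a block with the decisions of $C\cup C'$. On this block attribute $x$ is the indicator of $C$, and the other attributes are 0. For each $j$, create $K=2\nu|X|+1$ blocks of two objects with decisions 1 and 2, discerned exactly by the attributes in $X_j$. If $Y$ meets $hit(Y)$ of the sets, then
$$F_\phi(Y)=F_\phi(\emptyset)+K\cdot hit(Y)-\Delta|Y|.$$

Put $\theta=F_\phi(\emptyset)+KM-\Delta k$. Hitting sets with at most $k$ elements reach θ. All other sets have value at most $\theta-1$, because $\Delta\ge1$ and $K\ge\Delta k+1$. Also
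$$F_m(\emptyset)\le F_\phi(\emptyset)+\nu|X|\le\theta-1,\qquad F_\phi(X)\le\theta\le\nu|X|+2KM=|U_0|.$$
So Lemma 3.1 applies, and the good sets are exactly the solutions of the instance.

Take $W=n^{\lceil4/\delta\rceil}$. Then $N^*=O(Wn^2)$, and $k(N^*)^{1-\delta}=O(n^3W^{1-\delta})<W$ for large $n$. By Corollary 3.1, the assumed algorithm finds a solution in polynomial time whenever one exists. □

The majority function is subadditive, so it needs a different construction.

**Theorem 5.2.** *Let $\phi=m$, $\varepsilon\in[0,1)$ and $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm achieves ratio $2^{(\log N)^{1-\delta}}$.*

**Proof:**
Consider monotone formulas of size $n$ over variables $X$, of the form
$$\bigwedge_{j=1}^M\ \bigvee_{i=1}^{l_j}\ \bigwedge_{x\in X_{j,i}}x,$$
with $l_j\ge1$ and non-empty $X_{j,i}$. Dinur and Safra ([4]) proved that, for every $\delta'>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log n)^{1-\delta'}}$.

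Create one block for each $j$. It contains $l_j$ objects with decisions $1,\dots,l_j$, on which all attributes are 0. For each $x\in X$ it also contains a group of objects on which $x$ is 1 and the other attributes are 0. This group has one object with decision $l_j+1$, and one with decision $i$ for each $i\le l_j$ such that $x\notin X_{j,i}$.

A set $Y$ separates $|Y|$ groups from the block, each with score 1. In the remaining class, decision $l_j+1$ occurs $|X\setminus Y|$ times, and decision $i\le l_j$ occurs
$$1+|X\setminus Y|-|X_{j,i}\setminus Y|$$
times. So the block contributes $|X|+1$ if some $X_{j,i}$ is contained in $Y$, and $|X|$ otherwise. Hence $\theta=M(|X|+1)=F_m(X)$ is a threshold, and the good sets are the satisfying assignments.

Take $W=n^2$, so that $N^*=n^{O(1)}$. For large $n$ the assumed ratio is at most $2^{(\log n)^{1-\delta/2}}<n$. Corollary 3.1 transfers it to the formula problem, which implies P = NP. □

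For the majority function, a simple rounding argument shows that the hardness depends on meeting the accuracy level exactly.

**Proposition 5.1.** *For rational $\varepsilon\in[0,1)$ and $\tau>0$, one can find in polynomial time a set $B$ with*
$$|B|\le\tau^{-1}(1+2\ln|U|)\,opt,\qquad E_m(B)\ge(1-\varepsilon)E_m(A)-\tau.$$

**Proof:**
Use variables $x_a\ge0$ for $a\in A$ and probability vectors $p_u$ on $V_d$ for $u\in U$. Put $D(u,u')=\sum_{a:a(u)\ne a(u')}x_a$. Minimize $\sum_a x_a$ subject to
$$p_u[v]-p_{u'}[v]\le D(u,u')\ \text{ for all }u,u',v,\qquad \sum_u p_u[d(u)]\ge(1-\varepsilon)|U|E_m(A).$$
The indicator of an optimal reduct is feasible, with $p_u$ concentrated on a majority value chosen for the class of $u$. So the minimum is at most $opt$.

The vector $x/\tau$ fractionally covers all pairs with $D(u,u')\ge\tau$. By the bound of [11] relative to fractional covers, the greedy algorithm finds a set $B$ of the stated size discerning these pairs. For $C\in U/B$ and a fixed $u'\in C$,
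$$\sum_{u\in C}p_u[d(u)]\le\sum_{u\in C}\bigl(p_{u'}[d(u)]+\tau\bigr)\le\sigma_m(C)+\tau|C|.$$
Summing over $C$ gives the claim. □

## 6. Conclusions

On consistent tables, exact reducts can be approximated within a logarithmic factor. Once any fixed loss of accuracy is allowed, no normalized decision function admits a subpolynomial guarantee in the sense of Theorem 4.1, unless FPT = W[1]. For functions that are not subadditive, the trivial linear ratio is essentially optimal unless P = NP.

Two questions remain open. For general subadditive φ, our bound under P ≠ NP alone is only logarithmic, and we do not know whether Theorem 5.2 extends to all of them. Also, the exponent in part 2 of Theorem 4.1 depends on the running time. We have not excluded one fixed polynomial ratio for all polynomial-time algorithms and all φ.

## 7. Appendix 1 – Partial Scenario Coverings

We use a restricted form of the partial scenario set cover problem (cf. [3]).

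**Definition 7.1.** An *$r$-scenario* over a finite set $X$ is an $r$-tuple of pairwise disjoint subsets of $X$. A set $Y\subseteq X$ *covers* it iff $Y$ meets all $r$ subsets. An *$r$-scenario system* is a list of $M$ such scenarios, repetitions allowed, with an integer $T\ge1$. A *solution* is a set covering at least $T$ scenarios of the list.

In the Multicolored Clique Problem, the vertices of a graph have colors $1,\dots,k$, edges join vertices of different colors, and one asks for a clique with $k$ vertices. The problem is W[1]-hard with parameter $k$ ([2]).

**Theorem 7.1.** *Given such a graph with $n$ vertices and $k\ge2$, put $r=\binom k2$. In time $(2^kn)^{O(1)}$ one can construct an $r$-scenario system with $|X|\le n^2$ and $M\le4^{k+1}n^2$ such that:*

1. *if there is a $k$-clique, some solution has $r$ elements;*
2. *otherwise every solution has at least $\frac12n^{1/(2k^2)}$ elements.*

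**Proof:**
By Bertrand's postulate, choose a prime $p$ with $n^{1/k}\le p\le4n^{1/k}$. Assign to the vertices $v$ distinct polynomials $\psi_v$ over $\mathbb F_p$ of degree less than $k$. Let $X$ be the set of edges. For each $h\in\mathbb F_p$ and $z\in\mathbb F_p^k$, form the scenario consisting of the sets
$$X_{ij}(h,z)=\{uv\in X:\ u\text{ has color }i,\ v\text{ has color }j,\ \psi_u(h)=z_i,\ \psi_v(h)=z_j\}$$
for $i<j$. These sets are pairwise disjoint. We have $M=p^{k+1}\le4^{k+1}n^2$. Put $T=p$.

If $v_1,\dots,v_k$ is a clique listed by color, its edges cover, for each $h$, the scenario with $z_i=\psi_{v_i}(h)$. This proves part 1.

Suppose that there is no $k$-clique, and let $Y$ be a solution with $y$ elements. Call a vertex *active* iff it is an endpoint of an edge in $Y$. Each color has at most $y$ active vertices.

Let $Y$ cover the scenario $(h,z)$, and choose an edge of $Y$ from each $X_{ij}(h,z)$. If, in every color, all endpoints of the chosen edges coincided, these edges would form a $k$-clique. Hence there are distinct active vertices $u,u'$ of the same color with $\psi_u(h)=\psi_{u'}(h)$. There are at most $ky^2$ pairs of distinct active vertices of the same color, and each pair satisfies this equality for fewer than $k$ values of $h$. So at most $k^2y^2$ values of $h$ occur in covered scenarios.

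For a fixed $h$, each $z_i$ in a covered scenario equals $\psi_u(h)$ for an active $u$ of color $i$. This leaves at most $y^k$ vectors $z$. Consequently
$$n^{1/k}\le p\le k^2y^{k+2}\le(2y)^{2k},$$
which proves part 2. □

The second construction starts from a *projection game*. This is a biregular bipartite graph $G$ with sides $V_1,V_2$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Its value is the largest fraction of edges $e=(v,w)$ such that $\pi_e$ sends the label of $v$ to the label of $w$, over all labelings of $V_1$ by Σ and of $V_2$ by Γ. In the game $G^t$, vertices, edges and labels are $t$-tuples, and the maps act coordinatewise.

**Theorem 7.2.** ([1], [18]; see Section 2 of [6]) *There are fixed alphabets $\Sigma,\Gamma$, a constant $\gamma>0$, and a polynomial-time map from 3-CNF formulas to projection games with the following property. A satisfiable formula gives a game $G$ of value 1. For an unsatisfiable formula, $G^t$ has value at most $2^{-\gamma t}$ for every $t\ge1$.*

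Small value alone does not suffice for our purpose. A solution might take all labels of a few vertices and so cover many scenarios in a small part of the graph. To prevent this, we pair each vertex with a random partner, which makes small sets expand.

**Theorem 7.3.** *Given a 3-CNF formula of size $n\ge2$ and an integer $1\le s\le n$, one can construct in time $2^{O(s\log^2n)}$ a 2-scenario system and an integer $k$ such that:*

1. *if the formula is satisfiable, some solution has $k$ elements;*
2. *otherwise every solution has more than $2^sk$ elements.*

**Proof:**
Take the game $G$ from Theorem 7.2. Put $\Omega=V_1\times V_1$ and $t=Cs\lceil\log n\rceil$, where the integer constant $C$ is chosen at the end.

A *probe* at $w\in V_2$ consists of an edge $e=(v,w)$, a position $i\in\{1,2\}$ and a partner $v^*\in V_1$. Its *location* is the pair in Ω with $v$ at position $i$ and $v^*$ at the other position. Its *map* sends $(a_1,a_2)\in\Sigma^2$ to $\pi_e(a_i)$.

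A probe ξ at $w\in V_2^t$ is a tuple of probes at the coordinates of $w$. It has a location $\omega(\xi)\in\Omega^t$ and a map $\pi_\xi:(\Sigma^2)^t\to\Gamma^t$. A *test* is an ordered pair $(\xi,\xi')$ of probes at the same $w\in V_2^t$. We write $\omega,\omega'$ for their locations. In a uniformly random test the two probes are independent given $w$, and by biregularity each location is uniform on $\Omega^t$.

Let $X=\{1,2\}\times\Omega^t\times(\Sigma^2)^t$. For each test and each $z\in\Gamma^t$, form the scenario
$$\bigl(\{(1,\omega,a):\pi_\xi(a)=z\},\ \{(2,\omega',a):\pi_{\xi'}(a)=z\}\bigr).$$
Let $T$ be the number of tests, and let $k=2|\Omega|^t$. The construction takes time $n^{O(t)}$.

If the formula is satisfiable, fix a labeling of value 1. Take all triples $(i,\omega,a)$ in which $a$ lists the labels of the vertices of ω. These $k$ elements cover a scenario of every test, namely the one in which $z$ lists the labels of $w$.

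Now let the formula be unsatisfiable and let $|Y|\le2^sk$. Define
$$Y_\omega=\{a:(1,\omega,a)\in Y\text{ or }(2,\omega,a)\in Y\}.$$
The average size of these lists is at most $L=2^{s+1}$. For a random test, put
$$J=|\pi_\xi(Y_\omega)\cap\pi_{\xi'}(Y_{\omega'})|.$$
The set $Y$ covers at most $T\cdot\mathbb EJ$ scenarios, so it suffices to prove $\mathbb EJ<1$.

*Step 1: few tests contribute.* For any functions $\lambda,\lambda':\Omega^t\to(\Sigma^2)^t$ we have
$$\Pr[\pi_\xi(\lambda(\omega))=\pi_{\xi'}(\lambda'(\omega'))]\le2^{-\gamma t}.\tag{3}$$
Indeed, label $v\in V_1^t$ by choosing random positions and partners, forming ω, and reading $\lambda(\omega)$ at the chosen positions. Label $w\in V_2^t$ by $\pi_{\xi'}(\lambda'(\omega'))$ for a random probe $\xi'$ at $w$. The expected value of this labeling of $G^t$ is the left side of (3).

Choose all values $\lambda(\omega),\lambda'(\omega)$ independently and uniformly from $Y_\omega$, and arbitrarily when the list is empty. Put $K=2^{\gamma t/3}$. If $J>0$ and both lists of the test have size at most $K$, the equality in (3) holds with probability at least $K^{-2}$. By Markov's inequality,
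$$\Pr[J>0]\le2L/K+K^2\,2^{-\gamma t}\le3L\,2^{-\gamma t/3}.\tag{4}$$

*Step 2: small sets expand.* We claim that for $S\subseteq\Omega^t$ of density μ and any integer $D\ge1$,
$$\Pr[\omega\in S,\ \omega'\in S]\le2^{-D}\mu+(t|\Omega|^2)^D\mu^2.\tag{5}$$
We use the usual splitting into low and high degrees (cf. [15]). Inner products refer to uniform probability measures.

First consider one coordinate. For $f:\Omega\to\mathbb R$, let $(Rf)(w)$ be the mean of $f$ at the location of a random probe at $w$. Then $\mathbb E[f(\omega)f'(\omega')]=\langle f,R^*Rf'\rangle$. The operator $R^*R$ is positive semidefinite and fixes constants.

Let $f$ have mean zero, and let $f_1,f_2:V_1\to\mathbb R$ be its conditional expectations given the first and the second vertex. The value $(Rf)(w)$ is the average of $(f_1(v)+f_2(v))/2$ over the edges $(v,w)$. Viewed as functions on Ω, the two conditional expectations are projections of $f$ onto orthogonal subspaces. By Jensen's and Bessel's inequalities,
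$$\|Rf\|^2\le\tfrac12(\|f_1\|^2+\|f_2\|^2)\le\tfrac12\|f\|^2.$$
So $R^*R$ has an orthonormal eigenbasis consisting of the constant 1 and of functions with eigenvalues in $[0,1/2]$. Having norm 1, each basis function is bounded in absolute value by $|\Omega|^{1/2}$.

The left side of (5) equals $\langle1_S,(R^*R)^{\otimes t}1_S\rangle$. Expand $1_S$ in the product basis. By Parseval's identity, products with at least $D$ non-constant factors contribute at most $2^{-D}\mu$. There are at most $(t|\Omega|)^D$ other products. Each has eigenvalue at most 1 and a coefficient of absolute value at most $|\Omega|^{D/2}\mu$. This proves (5).

*Step 3: counting.* Put $D=s+3$ and $\Lambda=4L^2(t|\Omega|^2)^D$. Let $S_j=\{\omega:|Y_\omega|\ge j\}$ have density $\mu_j$. Then $\sum_{j\ge1}\mu_j\le L$ and $\mu_j\le L/j$. Since $J\ge j$ implies $\omega,\omega'\in S_j$, inequalities (4) and (5) give
$$\begin{aligned}\mathbb EJ&\le\Lambda\Pr[J>0]+\sum_{j>\Lambda}\mu_j\Bigl(2^{-D}+(t|\Omega|^2)^D\frac L\Lambda\Bigr)\\&\le3L\Lambda\,2^{-\gamma t/3}+\frac14+\frac14.\end{aligned}$$
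As $s\le n$ and $|\Omega|=n^{O(1)}$, we have $\log(6L\Lambda)=O(s(\log n+\log C))$, with an implied constant independent of $C$. For $C$ large enough this is less than $\gamma t/3$, and then $\mathbb EJ<1$. □

## 8. Appendix 2 – The proof of Theorem 4.1

We first turn an $r$-scenario system into a block table. Discard every scenario containing an empty set, since it cannot be covered. If fewer than $T$ scenarios remain, there is no solution and the procedures below reject at once. So we may assume that all sets are non-empty and $1\le T\le M$.

For each scenario $(X_1,\dots,X_r)$, create a block whose objects are the vectors $b\in\{0,1\}^r$. On this block put
$$d(b)=1+\bigl((b_1+\dots+b_r)\bmod2\bigr),\qquad x(b)=\begin{cases}b_i&\text{if }x\in X_i,\\0&\text{if }x\notin X_1\cup\dots\cup X_r.\end{cases}$$
If $Y$ covers the scenario, it splits the block into singletons, of total score $2^r$. Otherwise each class is a subcube with a free coordinate, in which both decisions occur equally often. By Lemma 2.1 the total score is then $2^{r-1}$. Hence, for every φ,
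$$F_\phi(Y)=2^{r-1}\bigl(M+cov(Y)\bigr),$$
where $cov(Y)$ is the number of scenarios covered by $Y$.

It follows that $\theta=2^{r-1}(M+T)$ is a threshold and that the good sets are exactly the solutions. We have $|U_0|=2^rM$. All tables $\mathbf A(W,P,Q)$ are consistent and have at most $q$ decision values. In each part below we assume that the excluded algorithm exists.

**Part 1.** We may take $f$ non-decreasing. Apply Theorem 7.1 and put $W=\lceil\frac12n^{1/(2k^2)}\rceil$. There is a computable $n_0(k)$ such that for $n\ge n_0(k)$,
$$N^*\le n^4,\qquad g(W)\ge16k^2,\qquad rf(r)\,n^{1/(4k^2)}<W.$$
Smaller graphs are solved by exhaustive search. For larger ones, run the algorithm on all candidate tables, stopping each run after the time bound corresponding to $opt=r$. Accept iff some output $B$ gives a solution $B\cap X$ with fewer than $W$ elements.

If there is no $k$-clique, no such solution exists. If there is one, a calibrated table has $opt\le r$, so its run finishes. Since $W\le N\le n^4$, the ratio on that table is at most $f(r)n^{1/(4k^2)}$. By Corollary 3.1 we accept. For $n\ge n_0(k)$ the total time is $f(r)n^{O(1)}$, with an exponent independent of $k$. Hence FPT = W[1].

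**Part 2.** By the sparsification lemma ([8]), ETH gives $\eta\in(0,1]$ such that 3-SAT with $l$ clauses cannot be solved in time $O(2^{\eta l})$.

Fix $k\ge2$ and split the clauses into $k$ groups of size at most $\lceil l/k\rceil$. Let the vertices of color $i$ be the assignments to the variables of group $i$ that satisfy this group. Join compatible assignments of different colors. Add isolated vertices so that $n=k\cdot8^{\lceil l/k\rceil}$. The graph has a $k$-clique iff the formula is satisfiable.

Suppose that an algorithm achieves ratio $N^{1/(16k^2)}$ in time $O(N^a)$. For large $n$ we have $N^*\le n^4$ and $r\,n^{1/(4k^2)}<W$. So the procedure of Part 1 decides the clique instance in time $O(n^{C'a})$, where $C'\ge1$ is an absolute constant. For $k=\lceil4C'a/\eta\rceil$ this is $O(2^{3\eta l/4})$, a contradiction. Since $k\le5C'a/\eta$, we can take $c=\eta^2/(400C'^2)$.

**Part 3.** Put $j=\lceil3/\delta\rceil$. For large $n$, apply Theorem 7.3 with $s=\lceil\log n\rceil^j$, and take $W=2^sk$. Then $\log N^*=O((\log n)^{j+2})$. Since $(j+2)(1-\delta)<j$, the assumed ratio is at most
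$$2^{(\log N^*)^{1-\delta}}=2^{o(s)}.$$
By Corollary 3.1, we find a solution with fewer than $W$ elements if the formula is satisfiable. Otherwise no such solution exists. This decides 3-SAT in quasi-polynomial time.

**Part 4.** There is $c_0>0$ such that it is NP-hard to approximate the smallest hitting set within $c_0\log n$ on instances of size $n$ ([5]). Such an instance is a 1-scenario system with $T=M$. Here $\theta=F_\phi(X)$, so Lemma 3.1 also applies for $\varepsilon=0$. Take $W=n^2$, so that $N^*\le n^4$ for large $n$. With $c=c_0/4$, Corollary 3.1 turns ratio $c\log N$ for reducts into ratio $c_0\log n$ for hitting sets. Hence P = NP. □

**Two-valued attributes.** It remains to justify the last claim of Remark 4.1. Omit step 5 in the construction of $\mathbf A(W,P,Q)$. Instead, add a set $I$ of $O(\log N^*)$ attributes that write the number of the block in binary. All conditional attributes are now two-valued, and the table is still consistent.

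Equality (1) holds for all $B\supseteq I$. For arbitrary $B$, the decisions occurring in any class of $U/(B\cup I)$ occur equally often. So Lemma 2.1 gives
$$E_\phi(B)\le E_m(B)\le E_m(B\cup I)=E_\phi(B\cup I).$$
Thus the right side of (1) is an upper bound on $|U|E_\phi(B)$ for every $B$. The proof of Lemma 3.1 now yields part 2 of that lemma unchanged, and part 1 with a good set $Y$ replaced by $Y\cup I$.

This multiplies the bound on $opt$ by $O(\log N^*)$. In Parts 1 and 2, with $f$ constant, the spare factor of order $n^{1/(4k^2)}$ absorbs this loss. In Part 3 the spare factor $2^{s-o(s)}$ does so. □
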